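# Minimax Analysis of Measure Consistency Regularization: Partially Observed Data Are Worth a Factor of $d/\log d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measure consistency regularization (MCR) trains an imputer so that completed records resemble fully observed ones in neural net distance. Existing theory compares upper bounds for MCR and supervised training, and leaves open how much partially observed data are really worth. We answer this question for every discriminator class and every model that contains its own empirical measures. This covers all noiseless models with unrestricted inputs.

Let $d$ be the number of bits in the missing block, or its dimension when discriminators are Lipschitz. At fixed accuracy, and up to a constant factor in risk, unlimited partially observed data reduce the required number $n$ of complete records by a factor of at most $O(d/\log d)$. The whole benefit is obtained from $O(nd/\log d)$ partial records. Both bounds are sharp, and ordinary MCR attains the gain against every supervised algorithm. For infinite $d$, knowing the input distribution can turn an unlearnable problem into one with rate $n^{-1/2}$. For finite $d$, every rate $n^{-\alpha}$ with $\alpha\le1$ that is attainable with partially observed data is also attainable without them, up to logarithmic factors.

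**Index Terms:** Imputation, Neural Net Distance, Measure Consistency Regularization, Semi-Supervised Learning, Minimax Risk

## I. Introduction

In many applications, complete records are expensive and incomplete ones are plentiful. A few cells are profiled with two assays and many with one, or a few sites carry all sensors and many carry only some. The missing part is often an entire high-dimensional modality.

Formally, we have a fully observed dataset $\mathbf D_l$ of $n$ independent records $(x,z)\sim\pi$. We also have a partially observed dataset $\mathbf D_u$ of $m$ further records in which $z$ is missing. Methods such as GAIN [2] and optimal transport imputation [3] use incomplete records by matching the distribution of imputed data to that of observed data. Wang and Shahrampour [1] named this principle *measure consistency regularization* (**MCR**) and analyzed it in the *neural net distance* (**NND**) [4]. Under ideal conditions and the usual complexity scaling, their upper bound for MCR improves on their supervised upper bound once $m>3n$. Both bounds remain of order $n^{-1/2}$.

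A comparison of upper bounds leaves three questions open. How much can MCR, or any other use of $\mathbf D_u$, gain over the best supervised algorithm? How large must $m$ be to realize the gain? Is the unchanged order in $n$ an artifact of the analysis? Our contributions are as follows.

- We show that $m=O(nd/\log d)$ partial records are as good as exact knowledge of the input distribution, up to a constant factor and a fixed additive error (Theorem 1). This holds regardless of the complexity of the predictor and discriminator classes.
- We construct noiseless problems on which ordinary MCR succeeds with $n$ complete records, while every algorithm fails with fewer than order $nd/\log d$ records in total (Theorem 2). The largest possible saving is therefore $\Theta(d/\log d)$ (Corollary 3). For pointwise losses there is no such saving [7].
- We show that the saving remains at most $d$ times a polylogarithmic factor as the error tends to zero (Theorem 4). Thus partially observed data cannot improve a rate exponent in $(0,1]$ when the missing block has finite dimension (Corollary 5).

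### Preliminaries and Notations

Let $\mu$ be the marginal of $\pi$ on the input space $\mathcal X$, and let $\mathcal Z$ be the space of missing blocks, which we also call labels. For a signed measure $\nu$ and a function class $\Phi$, write $\nu\phi=\int\phi\,d\nu$ and $\|\nu\|_\Phi=\sup_{\phi\in\Phi}|\nu\phi|$. We drop the subscript when $\Phi$ is the discriminator class $\mathcal G$. With independent uniform signs $\sigma_i$, define

$$\mathfrak R_b(\Phi)=\mathbb E\Big\|\frac1b\sum_{i\le b}\sigma_i\delta_{(x_i,z_i)}\Big\|_\Phi .$$

By symmetrization, an empirical measure of $b$ records is within $2\mathfrak R_b(\Phi)$, in expectation, both of $\pi$ and of an independent copy of itself.

A *kernel* $q$ assigns to each $x$ a nonnegative measure $q(x)$ on $\mathcal Z$ of mass $|q(x)|\le1$. It induces the measure $\pi^q(dx,dy)=\mu(dx)q(x,dy)$. An *imputer* is a kernel of mass one. This includes both prediction functions and multiple imputation. We write $\pi_l$ for the empirical measure of $\mathbf D_l$, and $\pi_u^f$ for that of $\mathbf D_u$ completed by $f$.

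A *block* consists of $b$ fresh records $(x_i,z_i)$, of which the learner sees only the inputs. An *array* $p=(p_1,\dots,p_b)$ assigns a sub-probability vector on $\mathcal Z$ to each record, and we set

$$\nu_p=\frac1b\sum_i\delta_{x_i}\otimes p_i .$$

Labelings $\mathbf y\in\mathcal Z^b$ are identified with arrays of point masses, and $\mathbf z$ denotes the true labeling. Spaces are standard Borel, $\mathcal G$ is countable, and learners are measurable and may be randomized.

## II. Measure Consistency Regularization and Minimax Risk

### A. Measure Consistency Regularization

As in [1], the risk of an imputer is $R(f)=\|\pi-\pi^f\|$. Fix a predictor class $\mathcal F$, a weight $\lambda_d>0$, and a nonnegative loss $\mathcal L$ that vanishes on correct predictions. MCR returns

$$f_u^*\in\arg\min_{f\in\mathcal F}\big\{\pi_l\mathcal L^f+\lambda_d\|\pi_l-\pi_u^f\|\big\}.\tag{1}$$

### B. Minimax Risk

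A *model* $\mathcal P$ is a set of joint distributions. Its minimax risk is

$$\mathcal M(n,m)=\inf_{\hat f}\sup_{\pi\in\mathcal P}\mathbb E\,R\big(\hat f(\mathbf D_l,\mathbf D_u)\big),$$

where the learner may output any imputer. Let $\mathcal M^*(n)$ be the same quantity when the learner receives $\mathbf D_l$ and the exact marginal $\mu$. Such a learner can simulate $\mathbf D_u$, and any learner can discard labels. Hence

$$\mathcal M^*(n)\le\mathcal M(n,m),\qquad \mathcal M(n+m,0)\le\mathcal M(n,m).\tag{2}$$

## III. Literature Review

**I) Measure Consistency Regularization:** The closest work is [1], which builds on estimation-error bounds for adversarial training [4], [5]. Its bounds involve the Rademacher complexity of $\mathcal H=\{g(x,f(x)):g\in\mathcal G,f\in\mathcal F\}$, and it gives no lower bounds. Recent work on semi-supervised conditional generation [11], [12] uses a different resource, namely unpaired samples of the variable being generated.

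**II) The Value of Unlabeled Data:** For pointwise losses, knowing the marginal does not improve distribution-free rates in realizable problems [6], [7]. For any bounded loss, Asilis et al. [7] show that a supervised learner matches a known-marginal learner at the same sample size, with expected error larger by at most a factor $e$. The separations in [8], [9] restrict the marginals or compare learners marginal by marginal. Theorem 2 is a separation in the worst case over all marginals. Lemma 6 adapts the device, used in [7], [10], of running a known-marginal learner on an empirical distribution. For a pointwise loss that device completes the reduction. For NND it does not, because the discriminator is chosen after the imputer.

**III) Outcome Indistinguishability:** The risk $R$ is the error in no-access outcome indistinguishability [13]. For scalar outcomes, its sample complexity is characterized up to polynomial factors in the accuracy by [14] for known marginals and by [15] for unknown ones. We determine how the gap between these two settings grows with the outcome space.

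Our proofs borrow several familiar ideas: potential arguments from [16], [17], leave-one-out prediction [18], Bregman proximal steps [19], subsample averaging [20], and Hoeffding's representation of U-statistics [21]. The default label in our lower bound is in the spirit of [22].

## IV. Finite-Sample Minimax Analysis of Measure Consistency Regularization

**Assumption 1.** Every $g\in\mathcal G$ takes values in $[0,1]$, and $|\mathcal Z|\le2^d$.

**Assumption 2.** If $\pi\in\mathcal P$, then the empirical measure of any finite sample from $\pi$ belongs to $\mathcal P$ almost surely.

Corollary 5 removes the finiteness of $\mathcal Z$. Assumption 2 holds for every model defined by a condition on the support. One example is the well-specified deterministic setting of [1], in which $z=f_0(x)$ for some $f_0\in\mathcal F$ and the marginal is arbitrary. Others are arbitrary noise of bounded size, and support on an unknown manifold or on separated clusters. The assumption excludes density lower bounds and prescribed noise laws.

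### A. Fixed-Accuracy Regime

**Theorem 1.** *Suppose Assumption 1 holds. Let $n\ge1$ and $k\ge2$, and set*

$$\omega(k)=\frac{2d}{k\log_2k}+\frac1{2k^{1/4}}.$$

1. *Under Assumption 2, $\ \mathcal M(n,2kn)\le4\mathcal M^*(n)+\omega(k)$.*
2. *A single learner with $m=2kn$ satisfies $\mathbb ER(\hat f)\le4\mathfrak R_n(\mathcal G)+\omega(k)$ for every $\pi$.*

For fixed $\varepsilon$, some $k=O(d/\log d)$ gives $\omega(k)\le\varepsilon$. Part 2 has the same leading term as the bounds of [1], but contains neither $\mathcal H$ nor an approximation error. The next theorem shows that this order of $k$ is necessary.

**Theorem 2.** *For all integers $L\ge1$ and $M\ge2$, there are finite classes $\mathcal F$ and $\mathcal G$ satisfying Assumption 1 with $d=2M\log_2M+1$ and the following properties. Let $\mathcal P$ consist of all distributions with $z=f_0(x)$ for some $f_0\in\mathcal F$.*

1. *For every $\pi\in\mathcal P$ and $\lambda_d>0$, any solution of (1) satisfies*
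$$\mathbb ER(f_u^*)\le3\sqrt{L/n}+2\sqrt{LM/m}.$$
*Moreover, $\mathcal M^*(n)\le3\sqrt{L/n}$.*
2. *For all $n$ and $m$,*
$$\mathcal M(n,m)\ge1-\frac{n+m}{LM}-\frac2M .$$

The task in this construction is to impute a column of an unknown matrix from the corresponding row. The discriminators detect imputations that cannot all come from one matrix. Partial records allow the learner to make its imputations consistent with one another.

Let $N^*(\varepsilon)$ and $N_0(\varepsilon)$ be the least $n\ge1$ with $\mathcal M^*(n)\le\varepsilon$ and $\mathcal M(n,0)\le\varepsilon$, respectively.

**Corollary 3.**

1. *Fix $\varepsilon\in(0,1/10]$. Over all problems satisfying Assumptions 1–2 with $N^*(\varepsilon)<\infty$,*
$$\sup\frac{N_0(5\varepsilon)}{N^*(\varepsilon)}=\Theta_\varepsilon\Big(\frac d{\log d}\Big)\qquad(d\to\infty).$$
*The worst-case ratio $m/n$ needed for $\mathcal M(n,m)\le5\varepsilon$ at $n=N^*(\varepsilon)$ has the same order.*
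2. *There is a noiseless model with arbitrary marginals and countably infinite $\mathcal Z$ such that $\mathcal M^*(n)\le3/\sqrt n$, while $\mathcal M(n,m)=1$ for all finite $n$ and $m$.*

### B. Vanishing-Accuracy Regime

The remainder in Theorem 1 decays only polynomially in $k$. That theorem therefore leaves room for partially observed data to improve the exponent of the rate. Our next result rules this out for all rates down to $1/n$.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Under Assumptions 1–2, for all $n\ge2$ and $\ell=\lceil16\ln n\rceil$,*

$$\mathcal M\big(Cn\ell^4,\;Cn\ell^5(d+\ell)\big)\le C\ell^4\Big(\mathcal M^*(n)+\frac1n\Big).$$

The results extend to the bounded Lipschitz setting of [1].

**Corollary 5.** *Suppose Assumption 2 holds and $\mathcal Z\subset\mathbb R^{d_z}$ has diameter at most $B_z$. Suppose each $g\in\mathcal G$ is $[0,1]$-valued and $B_g$-Lipschitz in $z$. For any $\delta>0$, Theorem 1(1) and Theorem 4 hold with*

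$$d=d_z\log_2(1+2B_gB_z/\delta)$$

*and with $\mathcal M^*(n)+2\delta$ in place of $\mathcal M^*(n)$. In particular, for $0<\alpha\le1$,*

$$\mathcal M^*(n)=O(n^{-\alpha})\quad\Longrightarrow\quad\mathcal M(n,0)=O(n^{-\alpha}\log^{10}n).$$

The Appendix realizes Theorem 2 in unit balls, with $d_z=O(d)$ and $16$-Lipschitz one-hidden-layer ReLU discriminators. The largest saving at fixed accuracy is therefore $\Theta(d_z/\log d_z)$ in the Euclidean setting as well.

## V. Handling Unseen Inputs

We first show that a known-marginal learner can complete a block whose inputs are all visible together. The main task is then to obtain one imputer that handles each future input separately.

**Lemma 6.** *Suppose Assumption 2 holds, and some known-marginal learner has worst-case expected risk at most $\epsilon$ with $n$ records. For every $b\ge0$, there is a signed measure $\widehat S(x_1,\dots,x_b)$ of total mass $b$ that is symmetric in the $x_i$, is computed from them and $\mathbf D_l$, and satisfies*

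$$\mathbb E\Big\|\widehat S-\sum_{i\le b}\delta_{(x_i,z_i)}\Big\|\le(n+b)\epsilon .$$

*Proof.* Let $\nu$ be the empirical measure of the pool formed by $\mathbf D_l$ and the block. Then $\nu\in\mathcal P$, and its input marginal is known.

Generate $n$ draws as follows. If $j$ records of $\mathbf D_l$ have been used so far, repeat a uniformly chosen one of them with probability $j/(n+b)$. Otherwise take the next unused record of $\mathbf D_l$. Given the unordered pool, its order is uniformly random, so these draws are independent with law $\nu$.

On these draws the learner returns $f$ with $\mathbb E\|\nu^f-\nu\|\le\epsilon$. Let $\widehat S$ be $(n+b)\nu^f-n\pi_l$, averaged over the auxiliary randomness. ∎

For a weight $w:\mathcal X\times\mathcal Z\to(0,1]$, define

$$D_x(p\|q)=\sum_yw(x,y)\Big(p(y)\ln\frac{p(y)}{q(y)}-p(y)+q(y)\Big).$$

A *penalty* is a nonnegative, convex, Lipschitz function $V(p)$ of an array. It may depend on earlier data and on the inputs of the block. It must be invariant under simultaneous permutations of the inputs and the array.

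Given a positive kernel $q$ and $\lambda>0$, the *proximal step* computes

$$P=\arg\min_p\Big\{\frac1b\sum_iD_{x_i}(p_i\|q(x_i))+\lambda V(p)\Big\}.\tag{3}$$

The minimum is over arrays of probability vectors or over all arrays, as specified. Strict convexity makes $P$ unique, and hence permutation equivariant. It is positive because $u\ln u$ has slope $-\infty$ at zero.

For $U=(x_1,\dots,x_{b-1})$, let $q^U(x)$ be the last entry of the solution on the inputs $(U,x)$. This defines a new kernel at every $x$.

**Lemma 7.** *For a fresh block whose first $b-1$ inputs are $U$ and whose last record is $(x,z)$,*

$$\mathbb E\big[D_x(\delta_z\|q^U(x))+D_x(q^U(x)\|q(x))+\lambda V(P)\big]\le\mathbb E\big[D_x(\delta_z\|q(x))+\lambda V(\mathbf z)\big].$$

*Proof.* First-order optimality in the direction of $\mathbf z$, together with convexity of $V$, gives

$$\frac1b\sum_i\sum_yw(x_i,y)(\delta_{z_i}-P_i)(y)\ln\frac{P_i(y)}{q(x_i,y)}\ge\lambda\big(V(P)-V(\mathbf z)\big).$$

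The inner sum equals $D_{x_i}(\delta_{z_i}\|q(x_i))-D_{x_i}(\delta_{z_i}\|P_i)-D_{x_i}(P_i\|q(x_i))$. By exchangeability, its expectation is the same for every $i$. ∎

> **Algorithm 1: Proximal MCR**
>
> **Require:** $k\ge2$ and a symmetric estimate $\tau(x_1,\dots,x_n)$ of the empirical measure of a block.
>
> Use (3) over probability vectors, with $b=n$, $w=1$, $\lambda=\frac12\ln k$ and $V(p)=\|\nu_p-\tau\|$.
>
> 1. Let $q$ be uniform on $\mathcal Z$, and draw $t$ uniformly from $\{0,\dots,k-1\}$.
> 2. Repeat $t$ times: draw $n-1$ fresh inputs $U$ and set $q\leftarrow q^U$.
> 3. Draw $k$ fresh sets $U_1,\dots,U_k$ and return $\hat f=\frac1k\sum_jq^{U_j}$.

*Proof of Theorem 1.* Suppose $\mathbb E\|\tau-\nu_{\mathbf z}\|\le\epsilon_0$. Here $D_x$ is the Kullback–Leibler divergence, and initially $D_x(\delta_z\|q(x))\le d\ln2$. Sum Lemma 7 over $k$ steps. The kernel $q$ at the random time $t$ then satisfies

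$$\frac1\lambda\mathbb ED_x(q^U(x)\|q(x))+\mathbb EV(P)\le\epsilon_0+\frac{d\ln2}{\lambda k}.\tag{4}$$

Let $\bar q$ be the mean of $q^U$ over a fresh $U$, conditional on the past. By exchangeability, $\pi^{\bar q}-\pi$ is the conditional mean of $\nu_P-\nu_{\mathbf z}$. Jensen's inequality gives

$$\mathbb ER(\bar q)\le\mathbb EV(P)+\epsilon_0 .$$

Also, $\mathbb ER(\hat f)\le\mathbb ER(\bar q)+\frac12\mathbb E\|\hat f(x)-\bar q(x)\|_1$. To bound the last term, split

$$q^U=\min(q^U,e^\lambda q)+(q^U-e^\lambda q)_+ .$$

The average of $k$ copies of the first part has conditional variance at most $e^\lambda q(x,y)\bar q(x,y)/k$ in coordinate $y$. By Cauchy–Schwarz, this part contributes at most $\frac12\sqrt{e^\lambda/k}=\frac12k^{-1/4}$.

The second part contributes at most its expected mass. Since $u\ln u-u+1\ge\lambda(u-e^\lambda)_+$, this mass is at most the first term of (4). Therefore

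$$\mathbb ER(\hat f)\le2\epsilon_0+\omega(k).$$

For part 1, take $\tau=\widehat S/n$, so that $\epsilon_0=2\epsilon$, and let $\epsilon\downarrow\mathcal M^*(n)$. For part 2, take $\tau=\pi_l$, so that $\epsilon_0=2\mathfrak R_n(\mathcal G)$. ∎

**Remark 1.**

1. With $\tau=\pi_l$, each step is an MCR problem in which the supervised loss is replaced by a divergence from the previous imputer.
2. The upper bounds are statistical. Their learners output stochastic imputers and are not claimed to be computationally efficient.
3. The lower bound covers all such learners, whereas MCR in Theorem 2 outputs a deterministic member of $\mathcal F$.

## VI. Conclusion

We determined the worst-case value of partially observed data for imputation in neural net distance, over all models closed under empirical measures. (i) At fixed accuracy, these data can save a factor $\Theta(d/\log d)$ of complete records and no more, and ordinary MCR attains this factor. (ii) In the worst case, the number of partial records needed has order $nd/\log d$. (iii) In finite dimension, rate exponents up to one are unchanged.

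The separation uses a specially constructed, exponentially wide discriminator class. We do not claim it for any particular architecture used in practice. Models with prescribed noise laws and the optimal logarithmic factors in Theorem 4 are not settled here.

## References

[1] Y. Wang and S. Shahrampour, "Theoretical analysis of measure consistency regularization for partially observed data," arXiv:2602.01437, 2026.

[2] J. Yoon, J. Jordon, and M. van der Schaar, "GAIN: Missing data imputation using generative adversarial nets," *ICML*, 2018.

[3] B. Muzellec, J. Josse, C. Boyer, and M. Cuturi, "Missing data imputation using optimal transport," *ICML*, 2020.

[4] S. Arora, R. Ge, Y. Liang, T. Ma, and Y. Zhang, "Generalization and equilibrium in generative adversarial nets (GANs)," *ICML*, 2017.

[5] K. Ji, Y. Zhou, and Y. Liang, "Understanding estimation and generalization error of generative adversarial networks," *IEEE Trans. Inf. Theory*, 2021.

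[6] C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin, and R. Urner, "When can unlabeled data improve the learning rate?" *COLT*, 2019.

[7] J. Asilis, S. Devic, S. Dughmi, V. Sharan, and S.-H. Teng, "Proper learnability and the role of unlabeled data," arXiv:2502.10359, 2025.

[8] M. Darnstädt, H. U. Simon, and B. Szörényi, "Unlabeled data does provably help," *STACS*, 2013.

[9] A. Golovnev, D. Pál, and B. Szörényi, "The information-theoretic value of unlabeled data in semi-supervised learning," *ICML*, 2019.

[10] S. Dughmi and A. F. Pour, "Relatively smart II: Tractable or semi-supervised instance-optimal learning," arXiv:2609.10886, 2026.

[11] K. Y. Chong and L. Feng, "Semi-supervised generative learning via latent space distribution matching," arXiv:2603.04223, 2026.

[12] C. Liu, Y. Jiao, and J. Huang, "Semi-supervised conditional generative learning through stochastic interpolation and sufficient representations," arXiv:2607.16725, 2026.

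[13] C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum, and G. Yona, "Outcome indistinguishability," *STOC*, 2021.

[14] L. Hu, C. Peale, and O. Reingold, "Metric entropy duality and the sample complexity of outcome indistinguishability," *ALT*, 2022.

[15] L. Hu and C. Peale, "Comparative learning: A sample complexity theory for two hypothesis classes," *ITCS*, 2023.

[16] L. Trevisan, M. Tulsiani, and S. Vadhan, "Regularity, boosting, and efficiently simulating every high-entropy distribution," *CCC*, 2009.

[17] S. Vadhan and C. J. Zheng, "A uniform min-max theorem with applications in cryptography," *CRYPTO*, 2013.

[18] D. Haussler, N. Littlestone, and M. K. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Inf. Comput.*, 1994.

[19] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM J. Optim.*, 1993.

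[20] P. Bühlmann and B. Yu, "Analyzing bagging," *Ann. Statist.*, 2002.

[21] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[22] A. Daniely and S. Shalev-Shwartz, "Optimal learners for multiclass problems," *COLT*, 2014.

[23] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[24] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 1958.

## Appendix: Omitted Proofs

### Proof of Theorem 2

**Construction.** Let

$$\mathcal X=[L]\times[M]\times[M^2]^M,\qquad\mathcal Z=[M^2]^M\cup\{*\}.$$

Let $A=(A^1,\dots,A^L)$ be a tuple of $M\times M$ matrices with entries in $[M^2]$. Define $f_A(c,i,v)$ to be column $i$ of $A^c$ if $v$ is row $i$ of $A^c$, and $*$ otherwise. Let $\mathcal F$ consist of all the $f_A$.

Call $S\subset\mathcal X\times(\mathcal Z\setminus\{*\})$ *thin* if it meets the graph of each $f_A$ in at most $L$ points. Let $\mathcal G$ consist of the indicators $g_S$ of the sets $S\cup(\mathcal X\times\{*\})$ with $S$ thin.

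**Upper bound.** For $f\in\mathcal F$, the function $g_S(x,f(x))$ is the indicator of $\{f=*\}$ together with at most $L$ further points. Let $\mu_l$ and $\mu_u$ be the empirical input marginals. Cauchy–Schwarz gives

$$\|\pi_l-\pi\|\le\big|(\mu_l-\mu)\{f_0=*\}\big|+\sqrt L\,\|\mu_l-\mu\|_2 .$$

Since $\mathbb E\|\mu_l-\mu\|_2^2\le1/n$, the expectation is at most $\frac32\sqrt{L/n}$.

The function $1-g_S(x,f(x))$ is the indicator of at most $LM$ points. Therefore

$$\sup_{f\in\mathcal F}\|\pi_u^f-\pi^f\|\le\sqrt{LM}\,\|\mu_u-\mu\|_2,$$

whose expectation is at most $\sqrt{LM/m}$.

Because $f_0$ has zero loss, (1) implies $\|\pi_l-\pi_u^{f_u^*}\|\le\|\pi_l-\pi_u^{f_0}\|$. Hence

$$R(f_u^*)\le2\|\pi_l-\pi\|+2\sup_{f\in\mathcal F}\|\pi_u^f-\pi^f\|.$$

When $\mu$ is known, minimizing $\|\pi_l-\pi^f\|$ removes the last term. This proves part 1.

**Lower bound.** Draw $A$ uniformly. Let $\mu$ be uniform on the $LM$ points $x_{c,i}=(c,i,\text{row }i\text{ of }A^c)$, and let $f_0=f_A$. Reveal the labels of all $n+m$ records. Call $(c,i)$ *unseen* if it was not sampled.

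Let $S$ consist of the pairs $(x_{c,i},y)$ such that $(c,i)$ is unseen, $y\ne*$, and

$$y_j\ne A^c_{ji}\quad\text{for every }j\ne i\text{ with }(c,j)\text{ unseen}.$$

We claim that $S$ is thin. Suppose two distinct points $(x_{c,i},y)$ and $(x_{c,j},y')$ of $S$ lie on the graph of some $f_B$. Then $i\ne j$, row $j$ of $B^c$ equals row $j$ of $A^c$, and $y$ is column $i$ of $B^c$. Thus $y_j=B^c_{ji}=A^c_{ji}$, a contradiction. So $S$ meets each graph at most once for each $c$. In particular, $\pi g_S\le1/M$.

Now condition on the sampled indices and fix an unseen $(c,i)$. The learner's distribution $\hat f(x_{c,i})$ depends on $A$ only through the sampled rows and columns and row $i$ of $A^c$. The entries $A^c_{ji}$ in the definition of $S$ are uniform and independent of these. A label drawn from $\hat f(x_{c,i})$ therefore matches one of them with probability at most $M/M^2$. If it matches none, then $g_S=1$. Consequently,

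$$\mathbb E\pi^{\hat f}g_S\ge1-\frac{n+m}{LM}-\frac1M .$$

Subtracting $\pi g_S$ proves part 2. ∎

**Realization by ReLU networks.** The unit sphere of $\mathbb R^D$ contains $2^{\Omega(D)}$ points with pairwise inner products at most $1/2$. Embed $\mathcal X$ and $\mathcal Z$ in this way, so that $d_z=O(d)$. Distinct vectors $u=(x,z)/\sqrt2$ then have inner product at most $3/4$. On these vectors, the indicator of any set $E$ equals

$$\sum_{s\in E}\big(16\langle u,s\rangle-15\big)_+ .$$

On the unit ball, the neuron at $s$ is active only when $\|u-s\|<1/\sqrt8$. Distinct centers are at least $1/\sqrt2$ apart, so at most one neuron is active at any point. The network is therefore $[0,1]$-valued and $16$-Lipschitz there.

### Proof of Corollary 3

Take $n=N^*(\varepsilon)$ and $k=O_\varepsilon(d/\log d)$ with $\omega(k)\le\varepsilon$. Theorem 1 and (2) give

$$\mathcal M((2k+1)n,0)\le\mathcal M(n,2kn)\le5\varepsilon .$$

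Conversely, apply Theorem 2 with the largest $M$ such that $2M\log_2M+1\le d$. Then $N^*(\varepsilon)\le10L/\varepsilon^2$. For $M\ge8$, risk at most $1/2$ requires $n+m\ge LM/4$. Since $M=\Theta(d/\log d)$, part 1 follows.

For part 2, set $L=1$ and take the disjoint union of the constructions over all $M$, with a common label $*$. Extend each $f_A$ by $*$ outside its own component. Use all finite thin sets as discriminators. By monotone convergence, they give the same distance as all thin sets.

The known-marginal bound is unchanged if we use approximate minimizers. For the lower bound, add to $S$ all pairs $(x_{c,i},y)$ in which $y$ is a vector of the wrong length. These pairs lie on no graph. The lower bound thus holds for every $M$, and we let $M\to\infty$. ∎

### Proof of Theorem 4

The proof replaces the average in Algorithm 1 by a coordinatewise minimum. A minimum of $\ell$ copies rarely exceeds the median, so sampling errors become exponentially small in $\ell$. The price is a loss of mass. We recover that mass by boosting, build a short random list of labels for each input, and finally learn to choose from the list.

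**Conventions.** Set $\epsilon=\mathcal M^*(n)+1/n$, $N=n\ell$ and $C_1=800$. We may assume $n>C_1^2$, since the theorem is otherwise trivial for large $C$. Note that $2^{-\ell}\le e^{-\ell/8}\le n^{-2}$.

Replace $\mathcal G$ by the convex hull of $\mathcal G\cup(1-\mathcal G)$. This does not change the norm of any measure of total mass zero. One dataset of $n$ complete records is reserved for Lemma 6. All other samples are fresh at each use.

We use the following form of the minimax theorem [24]. Suppose a function on a product of two convex sets is affine in each variable and continuous in the first, whose domain is compact. Then its min-sup equals its sup-min. Our compact sets are bounded weak-$*$ closed subsets of $L^\infty$.

**Rademacher averages.** For $\mathcal T\subset\mathbb R^b$, let

$$\mathrm{Rad}(\mathcal T)=\mathbb E_\sigma\sup_{t\in\mathcal T}\Big|\frac1b\sum_i\sigma_it_i\Big|.$$

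The contraction principle [23] says that coordinatewise $1$-Lipschitz maps do not increase the version of this quantity without absolute values. We use two consequences.

- **(R1)** Rad does not increase when we multiply coordinates by fixed numbers in $[0,1]$ or take the symmetric convex hull.
- **(R2)** The coordinatewise maxima of vectors from $\mathcal T_0,\dots,\mathcal T_s$ form a set with Rad at most $2\sum_j\mathrm{Rad}(\mathcal T_j)$. In particular, taking positive parts at most doubles Rad.

To prove (R2), adjoin $0$ to each set. The identity $\max(u,v)=(u+v+|u-v|)/2$ shows that the version without absolute values is subadditive under maxima. Restoring absolute values costs a factor of two.

**Extension to arrays.** Let $\chi$ be a function of labelings that changes by at most $1/b$ when one label changes. Extend it to arrays by

$$\chi(p)=\min\big\{\mathbb E\chi(\mathbf Y):\ \mathbb P(Y_i=y)\ge p_i(y)\text{ for all }i,y\big\}.$$

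The minimum is over random labelings, whose coordinates may be dependent. The extension is nondecreasing, and it is convex because random labelings can be mixed. It also satisfies

$$\chi(p)\le\chi(p')+\frac1b\sum_i|(p_i-p_i')_+|.\tag{5}$$

Indeed, a random labeling admissible for $p'$ can be made admissible for $p$ by changing coordinate $i$ with probability at most $|(p_i-p'_i)_+|$.

Apply this extension to

$$\rho(\mathbf y)=\mathrm{Rad}\big\{(g(x_i,y_i)-g(x_i,z_i))_{i\le b}:g\in\mathcal G\big\}.$$

For a kernel $q$, let $\bar\rho(q)$ be the mean of $\rho((q(x_i))_i)$ over a fresh block of size $N$. Then $\bar\rho$ is convex, $\bar\rho(0)=0$, and

$$\bar\rho\big(q+(1-|q|)q'\big)\le\bar\rho(q)+\bar\rho(q').\tag{6}$$

To prove (6), take independent optimal labelings $\mathbf Y$ and $\mathbf Y'$ for $q$ and $q'$. When $Y_i=y$, keep it with probability $q(x_i,y)/\mathbb P(Y_i=y)$, and otherwise use $Y_i'$. The resulting labeling is admissible for the left side. Now apply the triangle inequality and (R1).

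**Lemma 8.** *Let a weight $w:\mathcal X\times\mathcal Z\to(0,1]$ and a class $\Psi$ of nonnegative functions be computed from earlier data. Suppose known constants $a\in[2^{13}/n,1]$ and $\eta>0$ satisfy*

$$\mathbb E\pi w\le a,\qquad\mathbb E\mathfrak R_N(\Psi)\le\eta,\qquad\sup_{\psi\in\Psi}\|\psi\|_\infty\le n^2\eta .$$

*From $N$ complete and $O(N\ell(d+\ell))$ partial records, one can construct a kernel $r$ with $|r|\le1/4$ such that*

1. $\mathbb E\bar\rho(r)\le17\epsilon$;
2. $\frac14\mathbb E\pi w-\frac a{16}\le\mathbb E\pi^rw\le a$;
3. $\mathbb E\sup_{\psi\in\Psi}\big(\pi^r\psi-\frac12\pi\psi\big)\le10\eta$.

*Proof.* We use two types of proximal steps, both with weight $w$ and both over all arrays.

Type I uses blocks of size $n$. For a sign vector $\sigma$, let $x_+$ and $x_-$ be the inputs with positive and negative signs. Define

$$\chi(\mathbf y)=\frac1n\mathbb E_\sigma\Big\|\sum_i\sigma_i\delta_{(x_i,y_i)}-\widehat S(x_+)+\widehat S(x_-)\Big\|.$$

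Lemma 6 gives $\mathbb E\chi(\mathbf z)\le3\epsilon$. The triangle inequality gives $\rho(p)\le\chi(p)+\chi(\mathbf z)$. The penalty is $V_{\rm I}(p)=\chi(p)/(3\epsilon)$.

Type II uses blocks of size $N$. Let $\pi'$ be the empirical measure of the $N$ complete records. The penalty is

$$V_{\rm II}(p)=\frac{\|\nu_p-\pi'\|_\Psi}{4\eta}+\frac{|(\nu_p-\pi')w|}{\sqrt{8a/N}}.$$

At $p=\mathbf z$, each summand has expectation at most $1/2$, by symmetrization and a variance bound respectively. Thus $\mathbb EV(\mathbf z)\le1$ for both types.

Start from $q\equiv a/|\mathcal Z|$, and set

$$H=1+\ln(|\mathcal Z|/a),\qquad k=\lceil2^{14}\ell H\rceil,\qquad\lambda=aH/k .$$

Initially $\mathbb ED_x(\delta_z\|q(x))\le aH$. Run a uniformly random number of steps in $\{0,\dots,k-1\}$, choosing the type of each step by a fair coin. Call the result $q$. Summing Lemma 7 shows that one further step of random type satisfies

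$$\mathbb E\big[D_x(q^U(x)\|q(x))+\lambda V(P)\big]\le aH/k+\lambda=2\lambda .$$

Hence, for each fixed type,

$$\mathbb ED_x(q^U(x)\|q(x))\le4\lambda,\qquad\mathbb EV(P)\le4.\tag{7}$$

From this same $q$, take $\ell$ independent single steps of each type. Call the resulting kernels $p^1,\dots,p^{2\ell}$, with $p^1$ of type II. Let $p^{\min}$ be their coordinatewise minimum, and set $r=p^{\min}/4$. Since $H=O(d+\ell)$, the sample count is as stated.

*Claim 2.* Write $\|u\|_w^2=\mathbb E\sum_yw(x,y)u(x,y)^2$, with expectation over the data and a fresh $x$. By exchangeability and (7),

$$\big|\|\sqrt{p^1}\|_w^2-\mathbb E\pi w\big|\le4\sqrt{8a/N}\le a/8.\tag{8}$$

This gives the upper bound, because $r\le p^1/4$.

The inequality $(\sqrt u-\sqrt v)^2\le u\ln(u/v)-u+v$ and (7) give $\|\sqrt{p^j}-\sqrt q\|_w^2\le4\lambda$. At each coordinate, $p^{\min}$ equals one of the $p^j$. Hence $\|\sqrt{p^{\min}}-\sqrt q\|_w^2\le8\ell\lambda$, and so $\|\sqrt{p^{\min}}-\sqrt{p^1}\|_w\le2\sqrt{8\ell\lambda}$. By (8),

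$$\|\sqrt{p^{\min}}\|_w^2\ge\mathbb E\pi w-\frac a8-2\sqrt{2a}\cdot2\sqrt{8\ell\lambda}\ge\mathbb E\pi w-\frac a4 .$$

Dividing by four proves the claim.

*Domination by the median.* Fix a type, and condition on everything before the final $2\ell$ steps. Let $\bar p$ and $\tilde p$ be the coordinatewise mean and median of $q^U$. Markov's inequality gives $\tilde p\le2\bar p$.

For independent copies $X_j$ of a nonnegative variable with median $\tilde X$,

$$\mathbb E\big(\min_{j\le\ell}X_j-\tilde X\big)_+\le\mathbb E\big[X_1\mathbf 1\{X_2,\dots,X_\ell>\tilde X\}\big]\le2^{1-\ell}\mathbb EX_1 .$$

Thus, for either type, there is a nonnegative remainder $e$ such that

$$r\le\tilde p/4+e,\qquad\mathbb E|e(x)|\le n^{-2}.\tag{9}$$

*Claim 3.* Use type II. Exchangeability, Jensen's inequality and (7) give

$$\mathbb E\|\pi^{\bar p}-\pi\|_\Psi\le\mathbb E\|\nu_P-\nu_{\mathbf z}\|_\Psi\le16\eta+2\eta .$$

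By (9), $r\le\bar p/2+e$. The quantity in claim 3 is therefore at most $9\eta+n^2\eta\cdot n^{-2}=10\eta$.

*Claim 1.* Use type I. Partition a fresh block of size $N$ into $\ell$ groups of size $n$, and solve (3) on each group. Let $W$ be the average of the resulting arrays over all partitions. Convexity, the triangle inequality across groups, and (7) give

$$\mathbb E\rho(W)\le\mathbb E\chi(P)+\mathbb E\chi(\mathbf z)\le15\epsilon .$$

The entry $W_i$ is the average of $q^U(x_i)$ over all $(n-1)$-subsets $U$ of the other inputs. Since $N-1\ge\ell(n-1)$, it is also an average of terms $\frac1\ell\sum_{j\le\ell}q^{U_j}(x_i)$ with disjoint $U_j$.

Given $x_i$ and the past, the summands in each such term are independent. Fix a coordinate. By Hoeffding's inequality, at least $\ell/4$ summands reach the median, except with probability $e^{-\ell/8}$. Jensen's inequality now gives

$$\mathbb E\big|(\tilde p(x_i)/4-W_i)_+\big|\le e^{-\ell/8}\,\mathbb E|\tilde p(x_i)|/4\le n^{-2}.$$

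By (5) and (9), $\mathbb E\bar\rho(r)\le15\epsilon+2n^{-2}\le17\epsilon$. ∎

**Lemma 9.** *Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. Let $\mathcal K(\xi)$ be a measurable family of nonempty compact convex sets in a Euclidean space, and let $\Gamma(\xi,s)$ be a signed measure that is affine in $s$. For a selector $s(\xi)\in\mathcal K(\xi)$, write $\Gamma s=\mathbb E\Gamma(\xi,s(\xi))$. Suppose every fixed selector satisfies*

$$\mathbb E\Big\|\frac1N\sum_{i\le N}\Gamma(\xi_i,s(\xi_i))-\Gamma s\Big\|_\Phi\le\beta .$$

*Given a target $\tau$ and $2N-1$ samples, one can construct a selector $\hat s$ with*

$$\mathbb E\|\Gamma\hat s-\tau\|_\Phi\le\inf_s\|\Gamma s-\tau\|_\Phi+2\beta .$$

*Proof.* For a set $I$ of $N$ samples, choose $s_i^I\in\mathcal K(\xi_i)$ to minimize

$$\Big\|\frac1N\sum_{i\in I}\Gamma(\xi_i,s_i^I)-\tau\Big\|_\Phi .$$

Break ties by least Euclidean norm, so that the rule is permutation equivariant. The expected minimum is at most $\inf_s\|\Gamma s-\tau\|_\Phi+\beta$.

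For a set $U$ of $N-1$ samples, let $s_U(\xi)$ be the value this rule assigns to $\xi$ in $U\cup\{\xi\}$. Let $\hat s$ be the average of $s_U$ over all such subsets of the sample.

The $N$ samples outside $U$ are independent of $s_U$. Hence $\Gamma\hat s$ is within $\beta$, in expectation, of

$$\operatorname*{avg}_{|U|=N-1}\frac1N\sum_{i\notin U}\Gamma(\xi_i,s_U(\xi_i))=\operatorname*{avg}_{|I|=N}\frac1N\sum_{i\in I}\Gamma(\xi_i,s_i^I).$$

The equality follows from the bijection $(U,i)\mapsto(U\cup\{i\},i)$. Convexity of the norm finishes the proof. ∎

We now construct the learner. Let $a_t=(7/8)^t$, and let $K$ be the first $t$ with $a_t<C_1^2/n$. Then $1\le K=O(\ell)$. Set

$$J=K\ell,\qquad\theta=17(K+1)\epsilon+C_1^2/n,\qquad\eta=4(J+1)\theta=O(\ell^3\epsilon).$$

**Step 1: A reference imputer.** Start from $u_0=0$. For $t<K$, apply Lemma 8 with weight $w_t=1-|u_t|$, constant $a_t$ and class $\Psi=\{0\}$. Call the output $r_t$, and set $u_{t+1}=u_t+w_tr_t$. Then $w_{t+1}=w_t(1-|r_t|)>0$. Inductively,

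$$\mathbb E\pi w_{t+1}\le\tfrac34\mathbb E\pi w_t+a_t/16\le a_{t+1}.$$

Complete $u_K$ to an imputer $h_0$ by putting its missing mass on a fixed label. By (5) and (6),

$$\mathbb E\bar\rho(h_0)\le17K\epsilon+a_K\le\theta-17\epsilon.\tag{10}$$

**Step 2: Growing the list.** Suppose $s<J$ and that $h_0,\dots,h_s$ are imputers with $\mathbb E\bar\rho(h_j)\le\theta$. For independent $Y^j\sim h_j(x)$, define

$$\phi_g(x,y)=\mathbb E_Y\Big(g(x,y)-\max_{j\le s}g(x,Y^j)\Big)_+,\qquad\Phi=\{\phi_g:g\in\mathcal G\}.$$

We will construct an imputer $h_{s+1}$ with $\mathbb E\bar\rho(h_{s+1})\le\theta$ and a random variable $\zeta_s\ge0$ such that

$$\pi\phi\le K\pi^{h_{s+1}}\phi+\zeta_s\quad\text{for all }\phi\in\Phi,\qquad\mathbb E\zeta_s\le51K\eta.\tag{11}$$

First, for any kernel $q$ and any weight $w$ with values in $[0,1]$,

$$\mathfrak R_N\Big\{x\mapsto\sum_yq(x,y)w(x,y)\phi(x,y):\phi\in\Phi\Big\}\le2\bar\rho(q)+4\sum_{j\le s}\bar\rho(h_j).\tag{12}$$

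To prove this, fix a block and take independent optimal labelings $\mathbf Y$ for $q$ and $\mathbf Y^j$ for $h_j$. Since $h_j$ has mass one, $Y_i^j$ has law exactly $h_j(x_i)$. Put $\tilde g_i(y)=g(x_i,y)-g(x_i,z_i)$. The value of the function at $x_i$ is

$$\mathbb E\Big[c_i(Y_i)\Big(\tilde g_i(Y_i)-\max_j\tilde g_i(Y_i^j)\Big)_+\Big],\qquad c_i(y)=\frac{q(x_i,y)w(x_i,y)}{\mathbb P(Y_i=y)}\in[0,1].$$

Jensen's inequality, (R1) and two uses of (R2) give (12). The same argument with $\mathbf Y=\mathbf z$ gives $\mathbb E\mathfrak R_N(\Phi)\le4J\theta\le\eta$.

Now restart the weights at $w_0=1$. For $t<K$, suppose $\mathbb E\pi w_t\le a_t$. Let $\Phi_t$ be $\Phi$ together with the constant function $\gamma_t=C_1\eta/a_t$. Since $a_tn\ge C_1^2$, we have $\gamma_t\sqrt{a_t/N}\le\eta$. Hence

$$\mathbb E\mathfrak R_N(w_t\Phi_t)\le2\eta.\tag{13}$$

Let $\overline\Phi_t$ be the symmetric convex hull of $\Phi_t$, and let $\Psi=\{w_t\phi_+:\phi\in\overline\Phi_t\}$. Then $\mathbb E\mathfrak R_N(\Psi)\le4\eta$, and every function in $\Psi$ is bounded by $\max(1,\gamma_t)\le n\eta$. Apply Lemma 8 with $(w_t,\Psi,a_t,4\eta)$ to obtain $r_t$.

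Let $\nu_t$ be the measure with density $w_t$ with respect to $\pi^{r_t}$. For a function $v$, write $v\pi$ for the measure with density $v$ with respect to $\pi$. The minimax theorem gives

$$\min_{0\le v\le w_t/2}\|\nu_t-v\pi\|_{\Phi_t}=\sup_{\phi\in\overline\Phi_t}\Big[\nu_t\phi-\tfrac12\pi(w_t\phi_+)\Big]\le\sup_{\psi\in\Psi}\Big[\pi^{r_t}\psi-\tfrac12\pi\psi\Big].$$

By Lemma 8(3), the right side has expectation at most $40\eta$.

Estimate $\nu_t$ by replacing $\mu$ with the empirical measure of $N$ fresh inputs. By (12) and Lemma 8(1), the expected error on $\Phi$ is at most $2\eta$. By Lemma 8(2), the expected error on the constant $\gamma_t$ is at most $\gamma_t\sqrt{a_t/N}\le\eta$.

Apply Lemma 9 conditionally on the past, with this estimate as the target and with

$$\xi=(x,z),\qquad\mathcal K(\xi)=[0,w_t(\xi)/2],\qquad\Gamma(\xi,v)=v\delta_\xi .$$

By symmetrization and (R1), we may take $\beta=\mathfrak R_N(w_t\Phi_t)$. Using (13), we obtain a known function $0\le v_t\le w_t/2$ with

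$$\mathbb E\|\nu_t-v_t\pi\|_{\Phi_t}\le40\eta+2\cdot3\eta+4\eta=50\eta.\tag{14}$$

Testing (14) on $\gamma_t$ gives

$$\mathbb E\pi v_t\ge\mathbb E\pi^{r_t}w_t-\frac{50a_t}{C_1}\ge\frac14\mathbb E\pi w_t-\frac{a_t}8 .$$

Thus $w_{t+1}=w_t-v_t$ is positive and satisfies $\mathbb E\pi w_{t+1}\le a_{t+1}$. This continues the induction on $t$.

Since $1=w_K+\sum_{t<K}v_t$, every $\phi\in\Phi$ satisfies

$$\pi\phi\le\sum_{t<K}\pi^{r_t}\phi+\zeta_s,\qquad\zeta_s=\pi w_K+\sum_{t<K}\|\nu_t-v_t\pi\|_\Phi .$$

Here $\mathbb E\zeta_s\le a_K+50K\eta\le51K\eta$. Set

$$\bar r=\frac1K\sum_{t<K}r_t,\qquad h_{s+1}=\bar r+(1-|\bar r|)h_0 .$$

Then (11) holds because $h_{s+1}\ge\bar r$. Convexity, (6) and (10) give $\mathbb E\bar\rho(h_{s+1})\le\theta$.

**Step 3: The list supports a good imputer.** Define

$$\Delta_s(g)=\pi g-\mathbb E_{x,Y}\max_{j\le s}g(x,Y^j).$$

With $\phi_g$ as defined at stage $s$, we have

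$$\Delta_s(g)\le\pi\phi_g,\qquad\Delta_{s+1}(g)=\Delta_s(g)-\pi^{h_{s+1}}\phi_g .$$

By (11), $\Delta_{s+1}(g)\le(1-1/K)\Delta_s(g)+\zeta_s/K$ for all $g$. Therefore

$$\mathbb E\sup_g\Delta_J(g)\le e^{-\ell}+51K\eta=O(\ell^4\epsilon).$$

Let $\mathcal K(x)$ be the set of probability vectors dominated by $\sum_{j\le J}h_j(x)$. For fixed $g$, the law of a list entry $Y^j$ that maximizes $g(x,\cdot)$ belongs to $\mathcal K(x)$. Since $\mathcal G$ is convex and closed under $g\mapsto1-g$, the minimax theorem gives

$$\min_{f(x)\in\mathcal K(x)}R(f)=\sup_g\min_{f(x)\in\mathcal K(x)}(\pi g-\pi^fg)\le\sup_g\Delta_J(g).\tag{15}$$

**Step 4: Choosing from the list.** Apply Lemma 9 with $\xi=x$, these sets $\mathcal K(x)$, and $\Gamma(x,p)=\delta_x\otimes(p-h_0(x))$. Every selector has the form $f=c\sum_jh_j$ with $0\le c(x,y)\le1$. Since $f$ has mass one,

$$f(x)-\delta_z=\sum_j\sum_yc(x,y)h_j(x,y)(\delta_y-\delta_z).$$

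Represent each $h_j$ by its optimal random labeling. Symmetrization, Jensen's inequality and (R1) then allow the choice

$$\beta=2\bar\rho(h_0)+2\sum_{j\le J}\bar\rho(h_j),\qquad\mathbb E\beta\le\eta .$$

As the target, use the empirical estimate of $\pi-\pi^{h_0}$ from $N$ fresh complete records. Its expected error is at most $2\theta$. By Lemma 9 and (15), the output satisfies

$$\mathbb ER(\hat f)\le\mathbb E\sup_g\Delta_J(g)+4\theta+2\eta=O(\ell^4\epsilon).$$

There are $O(KJ)=O(\ell^3)$ calls to Lemmas 8 and 9. Each uses $O(n\ell)$ complete records and $O(n\ell^2(d+\ell))$ partial records. This gives the stated sample sizes. ∎

### Proof of Corollary 5

Choose a $(\delta/B_g)$-net of $\mathcal Z$ with at most $(1+2B_gB_z/\delta)^{d_z}$ points. Let $\bar z$ be a nearest net point to $z$. Rounding changes each discriminator by at most $\delta$.

Lemma 6 does not require $\mathcal Z$ to be finite. Its estimate approximates the rounded block with expected error at most $(n+b)(\epsilon+\delta)$. The proofs of Theorems 1 and 4 use the model only through this estimate. They therefore apply to the law of $(x,\bar z)$, with $\epsilon+\delta$ in place of $\epsilon$. Returning to $\pi$ adds at most $\delta$ to the risk.

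For the last claim, take $\delta=1/n$, so that $d=O(\log n)$. By Theorem 4 and (2), $O(n\log^6n)$ complete records give risk $O(n^{-\alpha}\log^4n)$. Inverting the sample size gives

$$\mathcal M(n,0)=O\big(n^{-\alpha}\log^{4+6\alpha}n\big),$$

and $4+6\alpha\le10$. ∎
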